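# Keys Without Error Signals: Lower Bounds for Query–Key Alignment in Slot-Free Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhandarkar and McClelland (2025) proposed a slot-free attention layer whose keys learn without an error signal, by moving toward the queries that retrieve them. On their Case Sequence Task, this rule did as well as backpropagation. We prove three limits on how far that success extends, assuming throughout that the context is stored without error.

First, we add a null token and allow the probed letter to be absent. With $L$ letters, unconstrained keys solve this task in 3 dimensions, and untrained random keys in $O(\log L)$ dimensions. Keys at equilibrium under alignment need exactly $L-1$ dimensions to place nearly all attention on the correct item in every sequence. In fewer dimensions, large-batch training with bounded values destroys every sufficiently accurate solution.

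Second, on a non-matching version of the task, continuous-time alignment from sufficiently small weights converges to uniform attention in every dimension. From small orthogonal weights, with values fixed at the labels, both backpropagation and untrained keys reach zero loss.

Third, on $M$ copies of the original task, alignment and a broad class of rules that do not see labels need $\Omega(M^{3/2})$ examples to learn where to attend, if the queries have a bounded number of bits. Backpropagation needs $O(M)$.

## 1 Introduction

A transformer learns the key of an item from errors that occur after the item has passed. It can do this because it keeps each item in a slot. Bhandarkar and McClelland [1] replaced the slots with the fast weights of a modern Hopfield network (MHN) [2]. In their model, a probe reinstates an attention-weighted blend of the stored items, and this is enough to train the queries and values.

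The keys are harder to train. The most successful model in [1], the QK-MHN-Transformer, pulls the key of the reinstated blend toward the current query. On a four-letter recall task, it reached perfect accuracy sooner than the baseline transformer. The authors suggest that the rule suits cue-based recall more generally. Their theory covers the learning of values, and leaves keys and queries open.

How far can this result be extended? We consider three issues, each through a small change to the original task.

**1. An aligned key is an average of queries, and an average makes a poor threshold.** Recall often requires reporting that a probe was not presented [3]. An attention head can do this by attending to a null token, much like an attention sink [4], whenever nothing else matches. Under alignment, however, the null key is drawn to the center of the other keys. We show that the head then needs $L-1$ dimensions for $L$ letters.

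The geometry is related to the classical bound on pairwise obtuse vectors [5]. Earlier dimension bounds for attention, retrieval and linear readout [6, 7, 8] concern what freely chosen weights can represent. Our task can be represented in three dimensions, so the whole cost comes from the learning rule.

**2. Alignment follows co-occurrence, which can oppose the task.** The rule has the form of Oja's nonlinear PCA rule [9], applied to the queries. With hard attention it becomes competitive learning [10]. We show that on a non-matching task [11], this unsupervised process and the supervised learning of queries together make uniform attention stable.

**3. Labels reach the keys only through the queries.** Baldi and Sadowski [12] argued that deep weights need a channel that carries information about targets. Here that channel is a small query matrix shared by all items. We turn this into a bound on the number of training examples, in the spirit of bounds for information-constrained learning [13]. The proof uses a ghost sample, as in sequential learning theory [14].

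Our main contribution is the first result: an exact dimension threshold that holds for softmax attention, both at equilibrium and during training. The second shows that extra dimensions do not always help, and the third applies to modified rules as well. To our knowledge, these are the first lower bounds for query–key alignment. Formal statements and proofs are in the Supplementary Information (SI).

## 2 The Slot-Free Attention Model

Inputs are one-hot. Each probe $a$ therefore has a query $q_a\in\mathbb R^N$, and each token $j$ has a key $k_j\in\mathbb R^N$ and a value $v_j$. These are columns of $W_Q$, $W_K$ and $W_V$. There are $L$ letters, each with a lowercase and an uppercase token, and $\ell(j)$ denotes the letter of token $j$.

We assume ideal storage: each context item has its own memory neuron, and no other neuron receives attention. This is the case in which [1] identifies its forward pass with that of a transformer. For a token $j$ in the context,

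$$s_j=\frac{e^{q_a\cdot k_j}}{\sum_{i\in\text{context}}e^{q_a\cdot k_i}},\qquad \hat y=\sum_j s_jv_j,\qquad \tilde k=\sum_j s_jk_j ,$$

and $s_j=0$ for other tokens. The loss is $\|\hat y-y\|^2$ for a one-hot label $y$. One training step of the QK-MHN-Transformer is

$$\Delta k_j=\eta_K\,\mathbb E\big[s_j(q_a-\tilde k)\big],\tag{1}$$

$$\Delta q_b=-\eta_Q\,\mathbb E\Big[\mathbf 1_{a=b}\sum_j\gamma_jk_j\Big],\qquad \gamma_j=2s_j(\hat y-y)\cdot(v_j-\hat y).\tag{2}$$

Here $\mathbb E$ averages over the batch, which is the whole task distribution unless we say otherwise. Note that $\sum_js_j=1$ and $\sum_j\gamma_j=0$. Replacing increments by time derivatives gives the *training flow*.

We compare with two other models from [1]. The *baseline* trains its keys by the true gradient. The *Fixed $W_K$* model does not train them.

Each sequence has a *target* token, which carries the answer. We use three terms.

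- The *retrieval error* is the maximum of $1-s_{\text{target}}$ over all valid sequences.
- The keys are *at rest* if (1) vanishes for every token.
- The model has *label values* if each $v_j$ is the one-hot answer that token $j$ carries, as [1] asks of a trained model.

## 3 Recall When the Probe May Be Absent

### 3.1 Task Design

In the *Absent-Probe Task*, the context holds a null token, indexed $0$, and $C$ tokens of distinct letters, where $1\le C<L$. Letters and cases are uniformly random. With probability $1/2$, the probe names a random letter in the context, and the answer is its case. Otherwise the probe names a random letter outside the context. The target is then the null token, and the answer is a third label, "absent."

### 3.2 Results

The dimension needed for a small retrieval error depends strongly on how the keys are obtained (SI Appendix A, Theorem 1).

| Keys | Dimension for retrieval error at most $1/(2C+6)$ |
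|---|---|
| Unconstrained | at most $3$ |
| Random and untrained | $O(\log L)$, with high probability |
| At rest under alignment | exactly $L-1$ |

For example, [1] uses $N=50$ and $C=4$. With 52 or more letters, no such model with keys at rest can put 93% of its attention on the target in every sequence.

The reason is easiest to see with perfect attention. Each letter key then settles at its own query, and the null key settles at the mean query. The null key must outscore every non-matching letter, although its score is the average of all letter scores. This makes the matrix of score differences diagonally dominant, and hence of nearly full rank. The proof shows that the conclusion survives imperfect attention, however ill-conditioned the weights are.

Training need never come to rest, so one might hope that the queries could stay ahead of the keys. They cannot do so at high accuracy. Suppose $N<L-1$, the values stay bounded, the batches are balanced (SI Appendix A), and $\eta_K\le1$. Starting from any weights of norm at most $W_0$, the retrieval error exceeds a fixed threshold within $O\big((L/\eta_K)\log(LW_0)\big)$ steps. The threshold is small, but it does not depend on $L$, $N$ or the initialization.

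## 4 Recall of the Other Letter

### 4.1 Task Design

The *Other-Letter Task* has the same inputs as the Case Sequence Task with $C=2$ and $L\ge3$. The context holds random tokens of two distinct letters, and the probe names one of them at random. The answer is the case of the other token. Each probe still has a fixed set of relevant tokens, exactly one of which is present.

### 4.2 Results

For any learning rates and any dimension, the alignment flow from sufficiently small queries and keys converges to uniform attention. Its loss tends to $1/4$. In contrast, the baseline and Fixed $W_K$ models with label values reach zero loss from orthogonal weights of any common norm (SI Appendix B, Theorem 2).

Near uniform attention, the error gradient pushes each query away from the keys of its own letter. Alignment pulls those keys after it. This negative feedback shrinks the differences among the keys to zero.

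## 5 Learning Many Alphabets

### 5.1 Task Design

The *Many-Alphabet Task* consists of $M$ copies of the Case Sequence Task with $C=L\ge2$. The copies share their $L$ probes but have separate tokens. In alphabet $m$, an independent, uniformly random permutation $\pi_m$ matches probes to letters. Each example draws an alphabet at random, shows all its letters in random cases, and presents a random probe.

### 5.2 Results

Suppose a key update may use the queries, the input and the keys of the current alphabet, but not the label. Suppose also that $W_Q$ is stored in $b$ bits. After $T$ examples, the expected attention on the target is at most

$$\frac1L+\Big(1+\frac TM\Big)\sqrt{\frac{2b}{M}}$$

(SI Appendix C, Theorem 3). This holds even if the queries are chosen by a teacher who knows every $\pi_m$. For fixed $b$, attention therefore stays at chance until $T$ is of order $M^{3/2}$. Backpropagation to the keys needs $O(M)$ examples.

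## 6 Discussion

Query–key alignment is not a general substitute for sending errors back to the keys, even in cue-based recall. On the first two tasks, it does worse than leaving the keys untrained.

These limits come from the learning rule and not from slot-free storage. By the gradient formulas in [1], the exact key gradient is $q_a\big(\sum_j\gamma_jx_j\big)^{\top}$, where $x_j$ is the input vector of token $j$. The numbers $\gamma_j$ are already computed at the memory neurons in order to train the queries. Passing them through the reinstatement weights would supply the missing signal.

Our results leave several questions open. The first bound concerns the worst sequence, and does not exclude a small average error in low dimension. It also does not cover rules that normalize the keys or exempt the null key. The second bound requires small initial weights, on a scale that depends on $L$ and the learning rates. The third requires queries of finite precision, and we do not know whether its exponent $3/2$ is optimal.

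# Supplementary Information (SI)

## A The Absent-Probe Task

For each letter token $j$, the probe–target pair $(\ell(j),j)$ has probability $1/(4L)$. Each pair $(a,0)$ has probability $1/(2L)$. Each letter token appears in the context with probability $C/(2L)$, independently of whether the probe is absent.

A batch is *balanced* if the frequency of every probe–target pair, and of every token, is within a factor $1\pm\frac1{100}$ of its probability. The full distribution is balanced. By Chernoff's bound, so are $T$ random batches of size $cL\log(LT)$, with high probability, for a large enough constant $c$.

**Theorem 1.** *Let $L\ge3$, $1\le C<L$, $0<\eta_K\le1$ and $\eta_Q>0$.*

*(a) If the keys are at rest and the retrieval error is at most $1/(2C+6)$, then $N\ge L-1$.*

*(b) Let $N<L-1$. Train by (1) and (2) on balanced batches, and let the values change in any way subject to $\|v_j\|\le R$, where $R\ge1$. Suppose that at some step all queries and keys have norm at most $W_0$, where $W_0\ge1$. Put*

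$$\delta_0=\frac1{2000\,C}\min\Big\{1,\frac{\eta_K}{R^2\eta_Q}\Big\},\qquad T=\Big\lceil\frac{16L}{\eta_K}\ln(5LW_0)\Big\rceil .$$

*Then the retrieval error exceeds $\delta_0$ at that step or at one of the next $T$ steps.*

*(c) Let $N=L-1$ and $\delta>0$. There are weights with keys at rest and retrieval error at most $\delta$. There is also a training run, on the full distribution and with label values, whose retrieval error never exceeds $\delta$ and tends to zero.*

*(d) With unconstrained keys, $N=3$ allows arbitrarily small retrieval error. For an absolute constant $c$, the same holds with probability at least $1-1/L$ for fixed keys with independent $\mathcal N(0,1/N)$ entries, if $N\ge c\ln L$.*

We first show that a null key near the convex hull of the letter keys forces a large dimension. We then prove two propositions that place it there. Below, $\operatorname{avg}_a$ averages over the $L$ probes and $\operatorname{avg}_j$ over the $2L$ letter tokens.

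**Lemma A.1.** *Suppose $q_a\cdot(k_j-k_0)\le-1$ whenever $\ell(j)\ne a$. Suppose also that some probability vector $\lambda$ on the letter tokens satisfies*

$$q_a\cdot\sum_j\lambda_j(k_j-k_0)>-1/L\quad\text{for all }a.$$

*Then $N\ge L-1$.*

*Proof.* Put

$$\Lambda_b=\sum_{\ell(j)=b}\lambda_j,\qquad B_{ab}=q_a\cdot\sum_{\ell(j)=b}\lambda_j(k_j-k_0).$$

The matrix $B$ has rank at most $N$. Its row sums exceed $-1/L$, and $B_{ab}\le-\Lambda_b\le0$ for $a\ne b$.

Choose $b$ with $\Lambda_b\ge1/L$, and delete row and column $b$. The remaining matrix has nonpositive off-diagonal entries and positive row sums. It is thus strictly diagonally dominant, and so has rank $L-1$. ∎

**Proposition A.2.** *If the keys are at rest and the retrieval error is at most $\delta=1/(2C+6)$, then $k_0$ lies in the convex hull of the letter keys.*

*Proof.* Suppose not. Then some affine function $h$ has $h(k_0)=0$ and $\kappa_j:=h(k_j)>0$ for every letter token $j$. Put $\rho_a=h(q_a)$ and $u=h(\tilde k)=\sum_{j\ne0}s_j\kappa_j>0$. Since the keys are at rest,

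$$\mathbb E[s_j\rho_a]=\mathbb E[s_ju]\qquad\text{for every token }j,\text{ including }0.\tag{S1}$$

Let $\rho_+$ and $\rho_-$ be the averages of the positive and negative parts of $\rho_a$. Summing (S1) over all tokens gives

$$\mu:=\mathbb E u=\rho_+-\rho_->0.$$

Next, sum (S1) over the letter tokens with $\rho_{\ell(j)}<0$. Given the probe $a$, their expected total attention is at least $(1-\delta)/2$ if $\rho_a<0$, and at most $\delta$ otherwise. The right side of the sum is nonnegative, so

$$0\le\delta\rho_+-\tfrac12(1-\delta)\rho_- .$$

As $\delta\le1/8$, this gives $\rho_-\le\rho_+/3$, and hence $\rho_++\rho_-\le2\mu$.

Finally, consider $j=0$. Since $\mathbb E[s_0\mid a]$ is within $\delta/2$ of $1/2$,

$$\mathbb E[s_0\rho_a]\ge\tfrac12\mu-\tfrac\delta2(\rho_++\rho_-)\ge(\tfrac12-\delta)\mu .$$

Write $\bar\kappa=\operatorname{avg}_j\kappa_j$. Sequences with a present probe give $\mu\ge(1-\delta)\bar\kappa/2$, and on these sequences $s_0\le\delta$. Sequences with an absent probe contribute at most $C\delta\bar\kappa/2$ to $\mathbb Eu$. Therefore

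$$\mathbb E[s_0u]\le\Big(\delta+\frac{C\delta}{1-\delta}\Big)\mu .$$

Equation (S1) now requires

$$\frac12\le2\delta+\frac{C\delta}{1-\delta}=\frac1{C+3}+\frac C{2C+5}.$$

The right side is less than $1/2$, a contradiction. ∎

**Proposition A.3.** *Train as in Theorem 1(b), in any dimension, and number the steps from the one at which the norms are at most $W_0$. Put $g=\eta_K/(4L)$. Suppose the retrieval error is at most $\delta_0$ at steps $0,\dots,T$. Then at step $T$,*

$$\operatorname{dist}\big(k_0,\operatorname{conv}\{k_j:j\ne0\}\big)\le8W_0e^{-4gT/5},\qquad \max_a\|q_a\|\le3LW_0e^{gT/8}.$$

*Proof.* Fix a unit vector $h$. Put $\rho_a=h\cdot q_a$, $\kappa_j=h\cdot k_j$ and $\bar\rho=\operatorname{avg}_a\rho_a$. Define

$$D=\operatorname{avg}_a|\rho_a-\bar\rho|,\qquad F_0=|\kappa_0-\bar\rho|,\qquad F_1=\operatorname{avg}_j|\kappa_j-\rho_{\ell(j)}|,$$

and $S=D+F_0+F_1$. Thus $D$ measures the spread of the queries, while $F_0$ and $F_1$ measure how far the keys lag behind them.

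*Step 1: one update.* Regard $s_j$ and $\gamma_j$ as given numbers. The increments of $\rho$ and $\kappa$ do not change if a common constant is subtracted from all of them. We may therefore assume $\bar\rho=0$ before the update.

For one sequence, let $Z=|\rho_a|+\sum_{j\in\text{context}}|\kappa_j|$, where the sum includes the null token. Balance gives

$$\mathbb EZ\le1.01\big(D+C(D+F_1)\big)+F_0\le3CS.$$

If $t$ is the target, then $s$ differs from the indicator of $t$ by at most $\delta_0$ in each entry and by at most $2\delta_0$ in total. Hence

$$\sum_j\Big|s_j\Big(\rho_a-\sum_is_i\kappa_i\Big)-\mathbf 1_{j=t}(\rho_a-\kappa_t)\Big|\le3\delta_0Z .$$

Under the task distribution, $|\rho_a-\kappa_t|$ has mean at most $S/2$. Replacing the batch frequencies of the pairs $(a,t)$ by their probabilities thus costs at most $S/200$. It follows that

$$\Delta\kappa_j=g(\rho_{\ell(j)}-\kappa_j)+\eta_Kr_j,\qquad \Delta\kappa_0=\tfrac{\eta_K}2(\bar\rho-\kappa_0)+\eta_Kr_0,$$

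where the remainders, summed over all tokens, satisfy

$$\sum_j|r_j|\le9C\delta_0S+S/200\le S/100.$$

For the queries, we have $\|\hat y-y\|\le2R$. Also $s_j\|v_j-\hat y\|\le2R\delta_0$ for every $j$, including the target. So $|\gamma_j|\le8R^2\delta_0$, and

$$\operatorname{avg}_a|\Delta\rho_a|\le\frac{\eta_Q}L\cdot8R^2\delta_0\cdot3CS\le\frac{gS}{20}.\tag{S2}$$

Put $g_1=g$ and $g_0=\eta_K/2$, so that $g\le g_i\le1$. Writing primes for quantities after the update, we obtain

$$F_i'\le(1-g_i)F_i+g_iS\Big(\frac1{50}+\frac1{20}\Big),\qquad|D'-D|\le\frac{gS}{10}.\tag{S3}$$

*Step 2: the lag becomes small relative to the spread.* Define

$$G=\max\{0,\;F_0-D/8,\;F_1-D/8\},\qquad U=\tfrac54D+2G\ge S.$$

By (S3), and since $\frac1{50}+\frac1{20}+\frac1{80}<\frac1{10}$,

$$F_i'-\frac{D'}8\le(1-g_i)\Big(G+\frac D8\Big)-\frac D8+\frac{g_iU}{10}=\Big(1-\frac45g_i\Big)G.$$

Thus $G'\le(1-4g/5)G$. Together with (S3), this also gives $U'\le(1+g/8)U$.

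Initially $G\le2W_0$ and $U\le7W_0$. So $G\le2W_0e^{-4gT/5}$ at step $T$. By (S2), each $\rho_a$ changes by at most $LgU/20$ per step. Summing these changes gives $|\rho_a|\le3LW_0e^{gT/8}$. Since $h$ was arbitrary, this proves the bound on the queries.

*Step 3: the convex hull.* At step $T$,

$$\operatorname{avg}_j\big|(\kappa_j-\kappa_0)-(\rho_{\ell(j)}-\bar\rho)\big|\le F_0+F_1\le2G+D/4.\tag{S4}$$

Suppose $\kappa_j>\kappa_0$ for all letter tokens. The left side of (S4) is then at least the average negative part of $\rho_a-\bar\rho$, which equals $D/2$. Hence $D\le8G$. Using (S4) again,

$$\min_j(\kappa_j-\kappa_0)\le\operatorname{avg}_j(\kappa_j-\kappa_0)\le4G\le8W_0e^{-4gT/5}.$$

If $k_0$ is at distance $d>0$ from the hull, choose $h$ to point from $k_0$ to the nearest point of the hull. Then $\kappa_j-\kappa_0\ge d$ for all $j$, and the bound on $d$ follows. ∎

**Proof of Theorem 1.**

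*Parts (a) and (b).* If $\ell(j)\ne a$, some sequence with absent probe $a$ contains $j$. A retrieval error of at most $1/8$ gives $s_j/s_0\le1/7$ on that sequence. So $q_a\cdot(k_j-k_0)\le-1$, which is the first hypothesis of Lemma A.1.

For (a), Proposition A.2 supplies the second hypothesis.

For (b), suppose the error is at most $\delta_0$ at all of the steps in question. Proposition A.3 gives a probability vector $\lambda$ with

$$\Big|q_a\cdot\sum_j\lambda_j(k_j-k_0)\Big|\le24LW_0^2e^{-gT/2}\le\frac{24}{25L}.$$

Lemma A.1 then gives $N\ge L-1$, a contradiction.

*Part (c).* Let $u_a=e_a-\frac1L\mathbf 1$, where $e_a$ is a standard basis vector of $\mathbb R^L$. These vectors span a space of dimension $L-1$. Set

$$q_a=\alpha u_a,\qquad k_j=\beta u_{\ell(j)},\qquad k_0=0,\qquad z=\alpha\beta.$$

A matching letter scores $z(1-1/L)$, the null token scores $0$, and other letters score $-z/L$. The retrieval error therefore tends to zero as $z\to\infty$.

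The task is symmetric under permuting the letters and under exchanging the two cases. So (1) and (2) preserve this form, and

$$\Delta\beta=\eta_K\big(\alpha\,m_1(z)-\beta\,m_2(z)\big).$$

The functions $m_1$ and $m_2$ are continuous, and both tend to $1/(4L)$ as $z\to\infty$. Choose $\alpha_0$ so large that, for all $z\ge\alpha_0^2/2$, the retrieval error is at most $\delta$, $0<m_2\le1$, and $\frac12<m_1/m_2<2$.

With $\alpha=\alpha_0$, the increment $\Delta\beta$ changes sign between $\beta=\alpha_0/2$ and $\beta=2\alpha_0$. This gives keys at rest.

Now train from this point with label values. The loss of a sequence is $p_1^2+p_2^2+(p_1+p_2)^2$, where $p_1$ and $p_2$ are the attention masses on the two wrong answers. For $z>0$, the attention on each non-target token has a negative derivative in $z$. This is clear for absent probes. For present probes it holds because the denominator $1+e^{z(1-1/L)}+(C-1)e^{-z/L}$ has a positive derivative. Hence $\Delta\alpha>0$ whenever $\alpha,\beta>0$.

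In the region $\alpha\ge\alpha_0$, $\beta\ge\alpha_0/2$, the new value of $\beta$ is a convex combination of $\beta$ and $\alpha m_1/m_2$. So the run stays in this region, and its error stays at most $\delta$. If $\alpha$ were bounded, then $\beta$ would be bounded too, and $\Delta\alpha$ would be bounded away from zero. This is impossible, so $\alpha\to\infty$ and $z\to\infty$.

*Part (d).* Let $\theta_a=2\pi a/L$, and choose $\tau$ with $\cos(2\pi/L)<\tau<1$. Take

$$k_j=(\cos\theta_{\ell(j)},\sin\theta_{\ell(j)},0),\qquad k_0=(0,0,\tau),\qquad q_a=\alpha(\cos\theta_a,\sin\theta_a,1).$$

A matching letter outscores the null token, which outscores all other letters. The error tends to zero as $\alpha\to\infty$.

For Gaussian keys, concentration and a union bound give $|k_i\cdot k_j-\mathbf 1_{i=j}|\le1/20$ for all $i,j$, with the stated probability. Take

$$q_a=\alpha\Big(k_0+2\sum_{\ell(j)=a}k_j\Big).$$

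The three kinds of score are within $\alpha/4$ of $2\alpha$, $\alpha$ and $0$, respectively. Again let $\alpha\to\infty$. ∎

**Remark.** With label values, the theorem also constrains the output. Suppose $\|\hat y-y\|_\infty\le\delta\le1/2$ on every sequence. Absent probes then have $s_0\ge1-\delta$. For present probes, $s_0\le\delta$, and the distractors together receive at most $s_0\delta/(1-\delta)$, by comparison with an absent-probe sequence containing them. So the retrieval error is at most $2\delta$. In particular, in part (b) with label values, the expected loss cannot tend to zero.

## B The Other-Letter Task

**Theorem 2.** *Let $L\ge3$, and fix positive learning rates.*

*(a) Let the values be held at the labels, or be trained by gradient flow from any given matrix. There is an $r_0>0$, independent of $N$, with the following property. If all initial queries and keys have norm at most $r_0$, then under the alignment flow the attention tends to $(\frac12,\frac12)$ on every sequence, and the expected loss tends to $1/4$.*

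*(b) Let the values be held at the labels. Let the $3L$ initial queries and keys be orthogonal, with any common norm $r>0$. Then the expected loss tends to zero under both the baseline flow and the Fixed $W_K$ flow.*

For both parts, write $q_a=\bar q+x_a$, and write the two keys of letter $a$ as $\bar k+w_a\pm d_a$. Here $\sum_ax_a=\sum_aw_a=0$.

*Proof of (a).* First evaluate (1) and (2) with uniform attention and label values.

If the two cases agree, then $\gamma=0$. If they differ, $\gamma$ is $\frac12$ for the named token and $-\frac12$ for the other. A token of letter $b$ appears with probability $1/L$. Given that it appears, the probe is $b$ with probability $\frac12$, and is otherwise uniform on the remaining letters.

With $g=\eta_K/(4L)$ and $\theta=(L-2)/(L-1)>0$, these facts give

$$\dot{\bar q}=0,\qquad \dot{\bar k}=2g(\bar q-\bar k),\qquad \dot d_a=-g\,d_a,$$

$$\dot x_a=-\frac{\eta_Q}{4(L-1)}\,w_a,\qquad \dot w_a=g\theta\,(x_a-w_a).$$

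The matrix of the last two equations has negative trace and positive determinant. So the linear system for $Y=(\bar k-\bar q,d,x,w)$ is exponentially stable.

Now let $X$ list all queries and keys, and use Frobenius norms. Let $V^*$ denote the label values. Let $\zeta$ be the largest deviation of attention from $\frac12$ over all sequences, and put $\omega=\zeta+\|W_V-V^*\|$.

For $\omega\le1$, the true vector field differs from the linear one by linear combinations of the vectors in $X$, with scalar coefficients of size $O(\omega)$. These combinations vanish when all the vectors are equal, because $\sum s_j=1$ and $\sum\gamma_j=0$. The difference is therefore $O(\omega\|Y\|)$, with constants independent of $N$.

Apply a quadratic Lyapunov function of the linear system to each of the $N$ coordinates, and add the results. This gives constants $\omega_0,c,c'>0$ such that, for as long as $\omega\le\omega_0$,

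$$\|Y(t)\|\le ce^{-c't}\|X(0)\|,\qquad\|X(t)\|\le c\|X(0)\|.$$

The second bound follows by integrating $\dot{\bar q}=O(\|Y\|)$. Score differences are $O(\|X\|\,\|Y\|)$, so

$$\zeta(t)=O\big(\|X(0)\|^2e^{-c't}\big).$$

If the values are fixed and $r_0$ is small, then $\omega$ never reaches $\omega_0$, and $\zeta\to0$.

Suppose instead that the values are trained at rate $\eta_V$. Either token in a context is equally likely to be the target, so

$$\dot W_V=-2\eta_V(W_V-V^*)\Sigma+O\big((1+\|W_V\|)\,\zeta\big).$$

Here $\Sigma=\mathbb E[ss^\top]$ at uniform attention. This matrix is positive definite: for $L\ge3$, no nonzero function on tokens sums to zero on every context.

For small $r_0$, Grönwall's inequality shows that $\|W_V-V^*\|\le\omega_0/2$ after a fixed time, during which $\|X\|$ grows by at most a constant factor. The preceding argument applies from then on, because $\|W_V-V^*\|$ stays below $\omega_0/2+O(r_0^2)$. It gives $\zeta\to0$, and hence $W_V\to V^*$.

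In the limit, the loss is $\frac12$ when the cases differ and $0$ otherwise. Its mean is $\frac14$. ∎

*Proof of (b).* Treat the Fixed $W_K$ model as the baseline with $\eta_K=0$. We seek a solution in which $\bar q$, $\bar k$ and $d$ are constant, while $x_a$ and $w_a$ are linear combinations of $x_a(0)$ and $w_a(0)$ with coefficients independent of $a$.

By orthogonality, the score of the named token minus that of the other token is then the same in every sequence. Call it $z=x_a\cdot(w_a-w_b)$, where $b\ne a$. Put $\sigma=1/(1+e^{-z})$ and $\varphi=\sigma^2(1-\sigma)/(L-1)$. The expected loss is $\sigma^2$, and the gradient flow reduces to

$$\dot x_a=-2\eta_Q\varphi\,w_a,\qquad\dot w_a=-\eta_K\varphi\,x_a .$$

This preserves the assumed form.

Let $P_x=\frac12\|x_a-x_b\|^2$ and $P_w=\frac12\|w_a-w_b\|^2$. Then

$$\dot z=-\varphi\,(2\eta_QP_w+\eta_KP_x),\qquad\dot P_w=-2\eta_K\varphi z .$$

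Since $z(0)=0$, we have $z\le0$ at all times, and so $P_w\ge P_w(0)=r^2/2$. Thus $\dot z\le-\eta_Qr^2\varphi$, which forces $z\to-\infty$. ∎

## C The Many-Alphabet Task

Let $m_t$ be the alphabet of example $t$. Let $\xi_t$ be the rest of its unlabeled input: the order, the cases and the probe. The pair $(m_t,\xi_t)$ is uniform, and is independent of the permutations and of the past.

Let $Q_t$ be the query matrix used for example $t$, and let $Q_{T+1}$ be the final one. The *record* $H_m$ lists the triples $(t,Q_t,\xi_t)$ with $m_t=m$. We call a learner *label-blind with $b$-bit queries* if it meets three conditions.

1. The initial keys are independent of the permutations.
2. Each $Q_t$ lies in a fixed set of at most $2^b$ matrices. It is chosen before example $t$ is drawn, and may depend in any way on the past and on the permutations.
3. The final keys of alphabet $m$ are a fixed function of the initial keys and $H_m$.

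Rule (1) meets the third condition for any batch size and any fixed schedule of learning rates. If queries are stored with $p$ bits per entry, then $b=LNp$. No condition is placed on the values.

**Theorem 3.** *Let $A$ be the mean attention on the target, over the task distribution, after $T$ examples.*

*(a) Every label-blind learner with $b$-bit queries satisfies*

$$\mathbb EA\le\frac1L+\Big(1+\frac TM\Big)\sqrt{\frac{2b}M}.$$

*(b) Take $N=L$, hold $q_a=e_a$ and the label values fixed, and start the keys at zero. Online gradient descent on the keys attains $\mathbb EA\ge0.9$ after $c_LM$ examples. Both $c_L$ and the step size depend only on $L$.*

A union bound over all query sequences would be too weak, since there are $2^{bT}$ of them. However, each alphabet sees only about $T/M$ of the query matrices. We therefore compare the true records with that of a ghost alphabet, whose visits are hidden from the learner.

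*Proof of (a).* Condition on the initial keys. For a record $H$ and a final query matrix $Q$, let $f_m(H,Q)$ be the resulting mean target attention in alphabet $m$, minus $1/L$. This lies in a fixed interval of length 1. For fixed $H$ and $Q$, the $f_m$ are independent and have mean zero, because the $\pi_m$ are independent and uniform.

Independently of the run, form a set $I\subseteq\{1,\dots,T\}$ by including each time with probability $1/M$. Draw fresh inputs $\xi'_t$ as well.

An *assignment* $\psi$ gives an allowed query matrix $\psi_t$ to each $t\in I\cup\{T+1\}$. Write $\Gamma_{>t}(\psi)$ for the list of triples $(u,\psi_u,\xi'_u)$ with $u\in I$ and $u>t$. Let $\psi^*$ be the assignment given by the actual queries, $\psi^*_t=Q_t$. Using juxtaposition for the concatenation of records, define

$$X_t(\psi)=\frac1M\sum_mf_m\big(H_m^{\le t}\,\Gamma_{>t}(\psi),\;\psi_{T+1}\big).$$

Then $X_T(\psi^*)=A-1/L$.

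The effect of inserting a visit at time $t$ is

$$E_t(m,\xi;\psi)=f_m\big(H_m^{<t}\,(t,Q_t,\xi)\,\Gamma_{>t}(\psi),\;\psi_{T+1}\big)-f_m\big(H_m^{<t}\,\Gamma_{>t}(\psi),\;\psi_{T+1}\big),$$

which lies in $[-1,1]$. By these definitions,

$$X_t(\psi^*)-X_{t-1}(\psi^*)=\frac1ME_t(m_t,\xi_t;\psi^*)-\mathbf 1_{t\in I}\operatorname{avg}_mE_t(m,\xi'_t;\psi^*).$$

The function $E_t(\cdot,\cdot\,;\psi^*)$ depends only on the true run and on the ghost variables after time $t$. It is therefore independent of $(\mathbf 1_{t\in I},\xi'_t)$. Taking expectations and summing over $t$ gives

$$\mathbb EA-\frac1L=\mathbb E\,\Phi(\psi^*),$$

where

$$\Phi(\psi)=X_0(\psi)+\frac1M\sum_{t=1}^T\Big(E_t(m_t,\xi_t;\psi)-\operatorname{avg}_{m,\xi}E_t(m,\xi;\psi)\Big).$$

Now condition on the ghost variables and fix $\psi$. The term $X_0(\psi)$ is an average of $M$ independent centered variables, each with range at most 1. The function $E_t(\cdot,\cdot\,;\psi)$ is determined before example $t$ is drawn. So, given the permutations, the remaining terms are martingale differences, each with conditional range at most $2/M$. Hoeffding's lemma gives

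$$\mathbb Ee^{\lambda\Phi(\psi)}\le e^{\lambda^2\nu/2},\qquad \nu=\frac1M\Big(\frac14+\frac TM\Big).$$

There are at most $2^{b(|I|+1)}$ assignments. The maximal inequality for sub-Gaussian variables therefore gives

$$\mathbb E\max_\psi\Phi(\psi)\le\sqrt{2\nu\, b\,(|I|+1)\ln2}.$$

Finally, $\Phi(\psi^*)\le\max_\psi\Phi(\psi)$ and $\mathbb E|I|=T/M$. Jensen's inequality completes the proof. ∎

*Proof of (b).* With queries and values fixed, the alphabets do not interact. Consider one alphabet, and name its letters by their probes.

By symmetry, and since $\sum_j\gamma_j=0$, its gradient flow has the form $k_j=z\,(e_{\ell(j)}-\frac1L\mathbf 1)$. Each distractor then receives attention $1/(e^z+L-1)$. The expected loss has a strictly negative derivative in $z$, so $z$ increases to infinity. Choose a time $\tau$ after which the target attention exceeds $0.95$.

The per-example gradients are bounded and Lipschitz in the keys. For such gradients and independent examples, stochastic gradient descent with step $\eta$ converges in probability to the flow as $\eta\to0$, uniformly on bounded time intervals [15].

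Take $c_L=\lceil2\tau/\eta\rceil$. The number of visits to the alphabet has mean $c_L$ and variance at most $c_L$. It thus lies between $\tau/\eta$ and $3\tau/\eta$ with probability tending to 1 as $\eta\to0$, uniformly in $M$. A small enough $\eta$, depending only on $L$, gives $\mathbb EA\ge0.9$. ∎
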